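# OUTPUT-WIDTH RATES COLLAPSE FOR PROJECTOR-VALUED PREDICTORS ON REAL GRASSMANNIANS, WITH TWO EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projector on $\mathrm{Gr}(k,N)$ can be approximated by $WW^\top$, where $W$ is $L$-Lipschitz and has $m$ columns, $k\le m<N$. At fixed dimensions, the best squared operator-norm risk under Haar sampling is known to be $\Theta(L^{-(m-k+1)})$. We determine how much of this gain from width survives if every prediction must itself be a rank-$k$ projector. The best risk is then $\Theta(L^{-1})$ at every such width, unless $(k,m,N)$ is $(2,3,4)$ or $(6,7,8)$. In those two cases it is $\Theta(L^{-2})$, attained by quaternion and octonion multiplication. The same rates hold if $\|W\|_F\le\sqrt k$ and we only require the $k$th and $(k+1)$st predicted eigenvalues to differ at every input. We also obtain matching bounds under small Wasserstein shifts, with or without a density cap. The main step is a Borsuk–Ulam theorem: for $k\le m<N$, a continuous map $\mathrm{Gr}(k,N)\to\mathrm{Gr}(k,m)$ can pull the tautological bundle back to a nonorientable bundle only for these two triples.

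## 1 INTRODUCTION

A learned eigenspace is often passed to a method that needs an actual $k$-dimensional subspace, such as Galerkin projection or deflation (Trifonov et al., 2026). Suppose a network outputs a factor $W(x)\in\mathbb R^{N\times m}$ and predicts

$$S_W(x)=W(x)W(x)^\top .$$

Write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $S_W(x)$. The prediction has a unique leading $k$-plane exactly when $\lambda_k>\lambda_{k+1}$. We call $W$ *gapped* if this holds at every input, with no requirement on the size of the gap.

Anonymous (2027), referred to below as the source paper, showed that each column added below the exact width $N$ improves the approximation exponent by one. Its optimal factors change rank on a small set. Its Appendix A.4.2 warns that the fixed-trace construction cannot be used if the output must have rank exactly $k$, and no rate is given for that class. We show that, apart from two cases, no other construction can recover the gain.

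**Setting and rates.** The input $x\in\mathrm{Gr}(k,N)$ has the Haar law, and the target $P(x)$ is its orthogonal projector. Fix $k\le m<N$ and put

$$\rho=\begin{cases}2,&(k,m,N)\in\{(2,3,4),(6,7,8)\},\\ 1,&\text{otherwise.}\end{cases}\tag{1}$$

We call these two triples *exceptional*. For $\|W\|_F\le\sqrt k$, a large Lipschitz budget $L$ and a small $\mathsf W_p$ radius $\varepsilon$, the optimal risks have the following orders, where $r=m-k+1$.

| factors | nominal | shifted |
|---|---|---|
| no gap condition (source paper) | $L^{-r}$ | $L^{-r}+\varepsilon^{pr/(p+r)}$ |
| gapped, rank-$k$, or projector-valued | $L^{-\rho}$ | $L^{-\rho}+\varepsilon^{p\rho/(p+\rho)}$ |

A gapped factor embeds its bundle of leading $k$-planes in the trivial bundle $\mathbb R^m$. We prove that such a bundle is orientable unless the triple is exceptional. The target bundle is nonorientable on every projective line of $k$-planes, so the predictor must fail somewhere on each line.

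**Relation to earlier works.** Obstructions to continuous frames and representations have been studied by Zhou et al. (2019), Dym et al. (2024) and Ballas et al. (2025). The source paper turns such an obstruction into rates. We use its slice averaging, clipping and transport arguments.

The topological question here is different. The source paper shows that one known bundle does not embed in $\mathbb R^m$, whereas we must exclude every nonorientable bundle of rank $k$. The classical obstruction is the height of the first Stiefel–Whitney class (Hiller, 1980; Stong, 1982). For $2\le k\le N-2$ this height is almost constant between consecutive powers of two, so it generally cannot distinguish $m$ from $N$. Korbaš & Sankaran (1991) studied maps between Grassmannians under restrictions on the dimensions and applied their results to equivariant maps of the oriented covers. Sankaran & Zvengrowski (1997) estimated the K-theoretic order of the determinant line, an obstruction suited to $N-m$ above a small constant. There is also an algebraic analogue for morphisms of complex Grassmannians (Naldi & Occhetta, 2022).

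We know of no earlier classification covering all $k\le m<N$. The two exceptional maps are classical cross products (Brown & Gray, 1967), and the link between such products and Hopf invariant one is also classical.

**Consequences for neural operators.** In a nonexceptional case, a gapped model needs $L\gtrsim\eta^{-1}$ to reach small risk $\eta$, whatever its architecture. Without the gap condition, $L\asymp\eta^{-1/r}$ suffices. On $\mathbb{RP}^3$ with three columns, the best $\mathsf W_2$ shift exponent falls from $6/5$ to $2/3$. The source paper's rank-two check uses $\mathrm{Gr}(2,4)$ at width three, which happens to be one of the exceptions.

## 2 APPROXIMATION AND ROBUSTNESS WITH A PREDICTED GAP

Let $1\le k\le m<N$. Give $X=\mathrm{Gr}(k,N)$ the principal-angle geodesic metric and Haar probability $\mu$. Set

$$h_W(x)=\|S_W(x)-P(x)\|_{\mathrm{op}},\qquad \mathcal R(W)=\int_X h_W^2\,d\mu .$$

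Among factors $W:X\to\mathbb R^{N\times m}$ with $\sup_x\|W(x)\|_F\le\sqrt k$ and $\mathrm{Lip}_F(W)\le L$, define

$$\begin{aligned}\mathcal G(L)&=\{W: W\text{ is gapped}\},\\ \mathcal P(L)&=\{W: S_W(x)\text{ is a rank-}k\text{ orthogonal projector for all }x\}.\end{aligned}$$

Let $\mathcal C(L)$ be any class with $\mathcal P(L)\subset\mathcal C(L)\subset\mathcal G(L)$. The factors of rank exactly $k$ form such a class, with or without the constraint $\operatorname{tr}S_W=k$.

**Theorem 1 (Nominal rate).** *With $\rho$ as in (1) and $L$ sufficiently large,*

$$\inf_{W\in\mathcal C(L)}\mathcal R(W)\asymp L^{-\rho}.$$

*The constants depend only on $k,m,N$.*

At width $N$, the exact factor $W=P$ is projector-valued. Outside the exceptions, the rate therefore stays at $L^{-1}$ until the last column removes the error entirely.

### 2.1 TRANSPORT AND DENSITY CAPS

For $1\le p\le\infty$ and $1\le M\le\infty$, let $\mathcal D^{(M)}_{p,\varepsilon}(W)$ be the supremum of $\int h_W^2\,d\nu$ over laws with $\mathsf W_p(\mu,\nu)\le\varepsilon$ and $\nu\le M\mu$. The value $M=\infty$ means that the second constraint is absent.

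**Theorem 2 (Shifted rate).** *Put $a_p=p\rho/(p+\rho)$ for finite $p$, and $a_\infty=\rho$. At fixed $k,m,N,p$,*

$$\inf_{W\in\mathcal C(L)}\mathcal D^{(M)}_{p,\varepsilon}(W)\asymp\min\{ML^{-\rho},\ L^{-\rho}+\varepsilon^{a_p}\},$$

*uniformly for $L\ge L_0$, $0\le\varepsilon\le\varepsilon_0$ and $1\le M\le\infty$.*

**Corollary 3 (Accuracy forces an eigenvalue tie).** *Suppose $(k,m,N)$ is not exceptional. If $\|W\|_F\le\sqrt k$, $\mathrm{Lip}_F(W)\le L$ and*

$$\mathcal R(W)<\frac1{12\pi(1+2\sqrt kL)},$$

*then $\lambda_k(S_W(x))=\lambda_{k+1}(S_W(x))$ at some input $x$.*

### 2.2 THE ORIENTATION OBSTRUCTION

**Theorem 4 (Borsuk–Ulam theorem for Grassmannians).** *Let $1\le k\le m<N$. The trivial bundle $\mathbb R^m$ over $\mathrm{Gr}(k,N)$ has a nonorientable rank-$k$ subbundle if and only if $(k,m,N)$ is exceptional.*

Equivalently, only in these two cases is there a continuous map from oriented $k$-planes in $\mathbb R^N$ to oriented $k$-planes in $\mathbb R^m$ that commutes with reversing orientation.

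**Proof idea.** The mod 2 power-sum classes of a subbundle of $\mathbb R^m$ vanish from degree $m$ onward. For an arbitrary bundle on $X$, Steenrod operations confine these classes to the span of a few explicit symmetric polynomials. One Schubert coefficient then gives a contradiction unless $m=N-1$ and $N$ is a power of two. In that remaining case we differentiate along a circle and use the rank of the bundle. Only a cross product survives, and Adams' theorem restricts its dimension.

Appendix A proves Theorem 4. Appendix B derives the rates.

## 3 EXPLICIT PROJECTOR-VALUED FACTORS

For $0<\delta\le1$, each construction below has three properties:

- $S_W$ is a rank-$k$ projector everywhere, and $\mathrm{Lip}_F(W)\le C/\delta$.
- $S_W=P$ wherever $\tau\ge\delta$, for a fixed 1-Lipschitz function $\tau\ge0$.
- $\mu\{\tau\le u\}\le Cu^\rho$ for all $u>0$.

We write $t=\min\{1,\tau/\delta\}$.

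**Exponent one.** Fix $U\in\mathbb R^{N\times k}$ with orthonormal columns, and let $\tau$ be the least singular value of $PU$. The bound $\mu\{\tau\le u\}\le Cu$ is inequality (8) of the source paper at $m=k$. Let $F$ be that paper's clipped factor, namely $PU/\delta$ with its singular values truncated at one. Define

$$A=F+(1-t)U,\qquad W=[\,A(A^\top A)^{-1/2},\ 0\,]\in\mathbb R^{N\times m}.$$

We have $F=PU\varphi(U^\top PU)$ for a positive function $\varphi$, so $U^\top F$ is symmetric positive semidefinite. Also $F^\top F\succeq t^2I$. Hence

$$\tfrac12I\preceq\big(t^2+(1-t)^2\big)I\preceq A^\top A\preceq4I .$$

Polar normalization is Lipschitz on this compact set of matrices, and clipping is nonexpansive. Thus $\mathrm{Lip}_F(W)\le C/\delta$. Where $\tau\ge\delta$, the columns of $A=F$ are an orthonormal basis of $\operatorname{im}P$.

**Exponent two.** Identify $\mathbb R^N$ with the quaternions or octonions $\mathbb A$, and $\mathbb R^m$ with $\operatorname{Im}\mathbb A$. In both cases $k=N-2$, so $\ker P$ is a 2-plane. For an orthonormal basis $(u,v)$ of $\ker P$, the element

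$$z=v\bar u$$

is a unit imaginary. The bilinear map $\operatorname{Im}(v\bar u)$ is alternating. Therefore $z$ depends only on the oriented plane and changes sign with the orientation. The bundle $z^\perp\subset\operatorname{Im}\mathbb A$ is thus smooth, nonorientable and of rank $k$. This proves the existence part of Theorem 4.

Put $b=(I-P)1$ and $\tau=|b|$. Since $\tau^2\sim\mathrm{Beta}(1,(N-2)/2)$, we have $\mu\{\tau\le u\}\le Cu^2$. Define

$$a=\frac b{\max\{\delta,\tau\}}+(1-t)1,\qquad W(x)y=\big(y-\langle y,z\rangle z\big)\,\frac a{|a|}\quad(y\in\operatorname{Im}\mathbb A).$$

Because $\langle b,1\rangle\ge0$, we have $|a|^2\ge1/2$, which gives the Lipschitz bound. Right multiplication by a unit element is an isometry, so $S_W$ is always a rank-$k$ projector.

Where $\tau\ge\delta$, the vector $u=a/|a|$ lies in $\ker P$. Complete it to an orthonormal basis $(u,v)$ of that plane. Right multiplication by $u$ sends $1$ to $u$ and, by alternativity, sends $v\bar u$ to $v$. It therefore maps $\{1,z\}^\perp$ onto $\operatorname{im}P$, and $S_W=P$.

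## 4 DISCUSSION AND LIMITATIONS

Outside the two exceptions, a norm-bounded Lipschitz factor with fewer than $N$ columns cannot both beat the rate $L^{-1}$ and select a leading $k$-plane at every input. One can accept occasional ties, accept the slower rate, or use full width.

The gap must hold everywhere. The source paper's clipped factor is gapped off a null set and attains $L^{-r}$. Our results concern real Grassmannians of fixed dimension under the Haar law. The upper bounds are explicit functions, and we make no claim that training finds them.

## A PROOF OF THE ORIENTATION OBSTRUCTION

### A.1 COHOMOLOGY AND POWER SUMS

All coefficients are in $\mathbb F_2$. For the standard facts in this subsection, see Milnor & Stasheff (1974), Steenrod & Epstein (1962) and Macdonald (1995).

Put $n=\min\{k,N-k\}$ and $c=N-n\ge N/2$. Identify $X$ with $\mathrm{Gr}(n,N)$, and let $E$ be its rank-$n$ tautological bundle. The ring $H^*(X)$ is a quotient of the symmetric polynomials in degree-one variables $x_1,\dots,x_n$, with $w(E)=\prod(1+x_i)$. The Schur polynomials $[\lambda]$ with $\lambda$ inside the $n\times c$ rectangle form a basis, and the others vanish. In particular, **there are no relations in degrees at most $c$**. Steenrod squares act by $\mathrm{Sq}\,x_i=x_i+x_i^2$.

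**Bead rule.** Encode $\lambda$ by the set $B=\{\lambda_i+n-i\}\subset\{0,\dots,N-1\}$. Place beads at $0,\dots,n-1$, and let a monomial $\prod x_i^{a_i}$ move the $i$th bead forward by $a_i$. The coefficient of $[\lambda]$ in a symmetric polynomial is the parity of the number of its monomials that move the beads onto $B$. This is the bialternant formula reduced mod 2.

**Power sums.** For a virtual bundle $V$ and $j\ge1$, let $s_j(V)$ be the $j$th power sum of its Stiefel–Whitney roots. It is additive in $V$. Write $s_j=s_j(E)=\sum x_i^j$. We use

$$\mathrm{Sq}^is_j(V)=\binom ji s_{i+j}(V),\tag{2}$$

as well as the Newton and Wu formulas for $w_i=w_i(V)$:

$$jw_j=\sum_{i=1}^js_i(V)w_{j-i},\qquad \mathrm{Sq}^iw_j=\sum_{t=0}^i\binom{j-i+t-1}tw_{i-t}w_{j+t}.\tag{3}$$

A line subbundle of $\mathbb R^m$ is pulled back from $\mathbb{RP}^{m-1}$. The splitting principle therefore gives

$$V\subset\mathbb R^m\quad\Longrightarrow\quad s_j(V)=0\ \text{ for all }j\ge m.\tag{4}$$

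Let $\mathrm{wt}(j)$ be the number of ones in the binary expansion of $j$. Then

$$s_{2^b-1}(V)=0\quad\Longrightarrow\quad s_j(V)=0\ \text{ whenever }\mathrm{wt}(j)=b.\tag{5}$$

Indeed, any other $j$ of weight $b$ has a one in some position $i+1$ and a zero in position $i$. The smaller number $j-2^i$ also has weight $b$, and (2) gives $s_j(V)=\mathrm{Sq}^{2^i}s_{j-2^i}(V)$.

**Model classes.** Let $T_{j,t}$ be the sum of the terms of $(x_1+\dots+x_n)^j$ that involve exactly $t$ variables. By Lucas' theorem, these are the $t$-variable monomials whose exponents partition the binary digits of $j$. Thus $T_{j,1}=s_j$, and $T_{j,t}=0$ for $t>\min\{n,\mathrm{wt}(j)\}$.

Split $E$ formally into lines $\xi_i$. The expression $\Gamma_t=\sum_{|J|=t}\prod_{i\in J}(\xi_i-1)$ is an integer combination of exterior powers of $E$, so it is a virtual bundle on $X$. Inclusion–exclusion gives

$$s_j(\Gamma_t)=\sum_{|J|=t}\ \sum_{I\subset J}\Big(\sum_{i\in I}x_i\Big)^j=T_{j,t}.\tag{6}$$

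### A.2 POWER SUMS OF AN ARBITRARY BUNDLE

**Lemma 5 (Structure of power sums).** *Let $b\ge1$ satisfy $3\cdot2^{b-2}-1\le c$. For every virtual bundle $V$ on $X$ there are $\theta_t\in\mathbb F_2$ such that*

$$s_j(V)=\sum_{t=1}^{\min\{b,n\}}\theta_tT_{j,t}\qquad\text{whenever }\mathrm{wt}(j)\le b.$$

*Proof.* For $b=1$, use $H^1(X)=\{0,s_1\}$ and (5).

Let $b\ge2$, and put $d=2^b-1$ and $g=2^{b-1}$. By induction and (6), we may subtract a combination of $\Gamma_1,\dots,\Gamma_{b-1}$ and assume that $s_j(V)=0$ for $\mathrm{wt}(j)<b$. This includes every $j<d$. Newton's formula then gives $w_j=0$ for odd $j<d$, and $w_d=s_d(V)$.

Represent $w_g$ by a symmetric polynomial $v$. Wu's formula gives $\mathrm{Sq}^{g-1}w_g=\sum_{i<g}w_iw_{d-i}$. Every term with $i>0$ contains an odd class of degree below $d$ and vanishes. Taking the degree-$d$ part of $v(x+x^2)$, we obtain

$$s_d(V)=\mathrm{Sq}^{g-1}v=\sum_ix_i(\partial_iv)^2.\tag{7}$$

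We claim that, as polynomials,

$$\sum_ix_i^{2^e}\,\partial_iv=0\qquad(0\le e\le b-2).\tag{8}$$

For $e=0$ this is Euler's identity, since $g$ is even. For $e\ge1$, the operator in (8) is the Milnor primitive $Q_{e-1}$, a Steenrod operation. Its value on $w_g$ is a polynomial in the $w_i$ of odd degree $g+2^e-1<d$, so it vanishes in $H^*(X)$. This degree is at most $3\cdot2^{b-2}-1\le c$, which proves (8).

Thus $(\partial_iv)_i$ lies in the kernel of the $(b-1)\times n$ Moore matrix $(x_i^{2^e})$. For $J\subset\{1,\dots,n\}$, put $\Delta_J=\det(x_i^{2^e})_{i\in J,\,0\le e<|J|}$. This is the product of all nonzero $\mathbb F_2$-linear forms in the variables indexed by $J$.

If $n<b$, the kernel is zero, so $s_d(V)=0$ and (5) finishes the proof.

Suppose $n\ge b$. Over $\overline{\mathbb F}_2$, the maximal minors vanish where the coordinates span an $\mathbb F_2$-space of dimension at most $b-2$. This locus is a finite union of $(b-2)$-dimensional linear spaces. The ideal of maximal minors therefore has depth $n-(b-1)+1$.

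At that depth the Buchsbaum–Rim complex is exact (Eisenbud, 1995, Theorem A2.10). In particular, the kernel is generated by the Cramer vectors: for each $|J|=b$, the vector with entries $\Delta_{J\setminus\{i\}}$ for $i\in J$ and zero elsewhere. These entries have degree $g-1$, as does $\partial_iv$. Hence $(\partial_iv)_i$ is a combination of Cramer vectors with constant coefficients $\theta_J$.

Substituting in (7) and expanding $\Delta_J$ along the row $e=0$ gives

$$\sum_ix_i(\partial_iv)^2=\sum_{|J|=b}\theta_J\Delta_J .$$

The left side is symmetric and the $\Delta_J$ are linearly independent, so all $\theta_J$ equal one value $\theta_b$. Therefore $s_d(V)=\theta_bT_{d,b}$. Apply (5) to $V-\theta_b\Gamma_b$. This subtraction leaves the classes of weight below $b$ unchanged. □

**Lemma 6 (A nonzero Schubert coefficient).**

*(a) $s_j\ne0$ in $H^*(X)$ for $1\le j\le N-1$.*

*(b) Let $j$ be even, and suppose the largest power of two in its binary expansion is at most $N-1$. If $2\le t\le\min\{n,\mathrm{wt}(j)\}$, then $T_{j,t}$ is not in the span of $T_{j,1},\dots,T_{j,t-1}$ in $H^*(X)$.*

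*Proof.* For (b), let $a_1>\dots>a_{t-1}$ be the $t-1$ largest powers in the binary expansion of $j$, and let $a_t$ be the remainder. These are strictly decreasing positive even numbers. For (a), take $t=1$ and $a_1=j$. Set

$$u_i=\min\{n-t+i-1,\ N-i-a_i\},\qquad v_i=u_i+a_i .$$

Since $a_i-a_{i+1}\ge2$, $a_1\le N-1$ and $t\le n\le c$, we have

$$0\le u_1<\dots<u_t\le n-1<v_t<\dots<v_1\le N-1 .$$

Let $B$ be $\{0,\dots,n-1\}$ with the $u_i$ replaced by the $v_i$. Reaching $B$ requires moving at least $t$ beads, so its coefficient in $T_{j,t'}$ is zero for $t'<t$.

A monomial of $T_{j,t}$ that reaches $B$ matches the $u_i$ bijectively with the $v_i$. For $t\ge2$, one of its exponents contains the binary digit $a_1$. The only move that long is $u_1\to v_1$, whose length is exactly $a_1$. The same argument forces $u_2\to v_2$, and so on. Exactly one monomial contributes, so the coefficient is one. □

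The next result places no condition on the rank of the bundle.

**Proposition 7 (Reduction to powers of two).** *If $m<N$ and some subbundle $V\subset\mathbb R^m$ over $X$ is nonorientable, then $m=N-1$ and $N$ is a power of two.*

*Proof.* Otherwise there is $j_0\in[m,N-1]$ such that $j_0+1$ is not a power of two. Put $b=\mathrm{wt}(j_0)$. The least number of weight $b$ after $2^b-1$ is $3\cdot2^{b-1}-1$. Hence $c\ge N/2\ge3\cdot2^{b-2}$, and Lemma 5 applies. Nonorientability gives $\theta_1=1$.

Write $2^e\le j_0<2^{e+1}$, so that $b\le e$. The number $j=(2^b-1)2^{e+1-b}$ is even, has weight $b$, and satisfies $j_0\le j<2^{e+1}$. By (4), $s_j(V)=0$. Lemma 6(b) then forces $\theta_t=0$ for all $t\ge2$.

It follows that $s_{j_0}(V)=s_{j_0}$. This is nonzero by Lemma 6(a), contradicting (4). □

### A.3 THE KERNEL OF SQUARING

**Lemma 8.** *Let $2\le n\le g$, and let $u\in H^i(\mathrm{Gr}(n,2g))$ with $1\le i\le g$. If $u^2=0$, then $u=0$, or $i=g$ and $u=s_g$.*

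*Proof.* Put $n_0=\lceil n/2\rceil$, $n_1=\lfloor n/2\rfloor$, $c_0=g-n_0$ and $c_1=g-n_1$. Write $u=\sum u_\kappa[\kappa]$.

The monomials of $u^2=u(x_1^2,\dots,x_n^2)$ move beads by even distances. Apply the bead rule separately to the $n_0$ beads in even positions and the $n_1$ beads in odd positions. The coefficients of $u^2$ are then the coefficients of $[\alpha]\otimes[\beta]$ in $u$, with its variables split into groups of sizes $n_0$ and $n_1$. In terms of Littlewood–Richardson coefficients, $u^2=0$ says that

$$\sum_\kappa u_\kappa c^\kappa_{\alpha\beta}=0\qquad(\alpha\subset n_0\times c_0,\ \ \beta\subset n_1\times c_1).\tag{9}$$

Recall that $c^\kappa_{\alpha\beta}\neq0$ requires $\kappa\supset\alpha$ and $\alpha\cup\beta\trianglelefteq\kappa\trianglelefteq\alpha+\beta$ in dominance order. Both extremes have coefficient one.

Let $\eta=(c_0+1,1^{n_0-1})$, a hook of size $g$. It has coefficient one in $s_g$, and $s_g^2=s_{2g}=0$ by (4). After adding $s_g$ if necessary, we may assume $u_\eta=0$. We show that then $u=0$.

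Taking $\beta=\varnothing$ in (9) gives $u_\kappa=0$ for $\kappa\subset n_0\times c_0$. A partition of size at most $g$ with exactly $n_0$ rows either fits in this rectangle or equals $\eta$. All such partitions therefore have coefficient zero.

Suppose the support of $u$ contains a partition with more than $n_0$ rows. Choose one, $\lambda$, that is dominance-maximal among these. Then $\lambda_1\le c_0\le c_1$. Let $\alpha$ be its first $n_0$ rows and $\beta$ the remaining rows. Every other $\kappa$ in (9) dominates $\lambda$ and has at least $n_0$ rows, so $u_\kappa=0$. Hence $u_\lambda=0$, a contradiction.

Every partition left in the support has fewer than $n_0$ rows. If there is one, choose a dominance-minimal $\lambda$. Let $\alpha$ be its first $c_0$ columns and $\beta$ the remaining columns. Then $\beta$ has at most $n_0-1\le n_1$ rows and at most $n_0\le c_1$ columns. Every other $\kappa$ in (9) is dominated by $\lambda$, so again $u_\lambda=0$, a contradiction. □

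### A.4 THE LAST COLUMN WHEN $N$ IS A POWER OF TWO

*Proof of Theorem 4.* Section 3 gives the two examples. For the converse, Proposition 7 lets us assume that $m=N-1$ and $N=2q$, with $q$ a power of two.

Both the given subbundle and its complement in $\mathbb R^{N-1}$ are nonorientable. Let $V$ be the one of smaller rank $l=\min\{k,N-1-k\}$. Then

$$1\le l\le n\le q,\qquad l<q,\qquad w_1(V)=s_1,\qquad s_{N-1}(V)=0.\tag{10}$$

**The case $n=1$.** Here $w(V)=w(E)$, so $s_{N-1}(V)\ne0$ by Lemma 6(a). This contradicts (10).

**The case $n=l=2$.** Here $N\ge8$. Restrict to the $\mathbb{RP}^{N-2}$ of 2-planes containing a fixed line, with cohomology generator $\alpha$. Wu's formula $\mathrm{Sq}^1w_2=w_1w_2$ excludes $w_2(V)=\alpha^2$, so $w(V)=1+\alpha$. The complement of $V$ then has $w_{N-2}=\alpha^{N-2}\ne0$, although its rank is $N-3$.

**The case $n=2$, $l=1$.** Here $k=N-2$ and $V\cong\det E$. The embedding of $V$ assigns a unit vector $z(u,v)\in\mathbb R^{N-1}$ continuously to each orthonormal pair in $\mathbb R^N$. This vector is odd in each argument. The formula

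$$(u,\ u\cos\phi+v\sin\phi)\longmapsto(\cos\phi,\ z(u,v)\sin\phi),\qquad0\le\phi\le\pi,$$

defines a continuous map $S^{N-1}\times S^{N-1}\to S^{N-1}$ that is odd in each variable. Both of its degrees are therefore odd. The Hopf construction gives a map $S^{2N-1}\to S^N$ whose Hopf invariant is their product, up to sign (Steenrod & Epstein, 1962). By Adams (1960), an odd Hopf invariant with $N\ge2$ requires $N\in\{2,4,8\}$. Since $N\ge4$, the triple is exceptional.

**The case $n\ge3$.** Now $4\mid q$. Put $X'=\mathrm{Gr}(n-1,N-2)$, and let $\iota:X'\times\mathbb{RP}^1\to X$ be the direct-sum map. For a symmetric polynomial $F$, let $F|$ be its value with the last variable set to zero. Let $DF$ be the coefficient of the first power of that variable. Then $\iota^*F=F|+y\,DF$, where $y$ generates $H^1(\mathbb{RP}^1)$.

Let $V_0$ be the restriction of $\iota^*V$ to $X'\times\{\mathrm{pt}\}$, pulled back to the product. Write

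$$w(\iota^*V-V_0)=1+y\sum_{j\ge0}\sigma_j,\qquad\sigma_j\in H^j(X'),\qquad\sigma_0=Ds_1=1 .$$

Since $y^2=0$, the formulas (3) reduce to

$$s_{j+1}(\iota^*V-V_0)=(j+1)\,y\sigma_j,\qquad\mathrm{Sq}^i\sigma_j=\binom ji\sigma_{i+j}.$$

By (10), $\sigma_{N-2}=0$, and so $\sigma_{q-1}^2=0$. Lemma 8 on $X'$, with $g=q-1$, gives $\sigma_{q-1}=\theta s_{q-1}$ for some $\theta\in\mathbb F_2$.

Put $\zeta_j=\sigma_j+\theta s_j$ for $j\ge1$. All $\binom{q-1}i$ with $0\le i\le q-1$ are odd. Applying Steenrod squares to $\zeta_{q-1}=0$ thus gives $\zeta_j=0$ for $q-1\le j\le2q-2$. Since $\zeta_j^2=\zeta_{2j}$, Lemma 8 and downward induction give $\zeta_j=0$ for $1\le j<q-1$ as well.

Represent $w(V)$ by a symmetric polynomial $w=1+w_1+\dots+w_l$, and put $\Sigma=\sum_{j\ge1}s_j$. The ring $H^*(X')$ has no relations in degrees at most $q-1\le c-1$. We have therefore proved the polynomial identity

$$Dw=w|\cdot(1+\theta\Sigma)\qquad\text{through degree }q-1.\tag{11}$$

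The operator $D$ obeys the product rule and commutes with restriction. Also $D\Sigma=1$. Iterating (11) gives, for $1\le d\le n$ and in the remaining $n-d$ variables,

$$D^dw=w\,G_d\qquad\text{through degree }q-d,\tag{12}$$

where $G_0=1$ and $G_{d+1}=(1+\theta\Sigma)G_d+DG_d$.

*Suppose $\theta=1$.* Induction gives $G_{2i}=\Sigma^{2i}$ and $G_{2i+1}=(1+\Sigma)\Sigma^{2i}$. The numbers $e(d)=d+2\lfloor d/2\rfloor$ run through the positive integers congruent to $0$ or $1$ mod $4$. Choose the least $d$ with $e(d)>l$.

Since $4\mid q$ and $l<q$, we have $e(d)\le q$. Since $e(n-1)>n\ge l$ for $n\ge3$, we have $d\le n-1$. By (12), the part of $D^dw$ in degree $2\lfloor d/2\rfloor$ is the nonzero polynomial $s_1^{2\lfloor d/2\rfloor}$. Thus $w$ has a nonzero part in degree $e(d)>l$, a contradiction.

*Suppose $\theta=0$.* Then $G_d=1$. Taking $d=n$ in (12) shows that $w_n\ne0$, so $l=n<q$. The degree-$n$ part of (11) gives $w_n|=0$. By symmetry, $w_n=x_1\cdots x_n=w_n(E)$.

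A top Stiefel–Whitney class satisfies $\mathrm{Sq}^iw_n=w_iw_n$. Applying this to $V$ and to $E$ gives

$$w_n(E)\,\big(w_i(V)+w_i(E)\big)=0\qquad(i\le n).$$

Multiplication by $w_n(E)$ adds a full column to each partition, so it is injective in degrees below $c$. Since $n<q\le c$, we get $w(V)=w(E)$. Lemma 6(a) now gives $s_{N-1}(V)\ne0$, contradicting (10). □

## B RISK BOUNDS

### B.1 AN ERROR ON EVERY PENCIL

A *pencil* is a family $\{F\oplus\ell\}$, where $F$ is a fixed $(k-1)$-plane and $\ell$ runs over the lines in a fixed 2-plane orthogonal to $F$. It is an isometrically embedded circle of length $\pi$. The target bundle restricts to it as the sum of a trivial bundle and the Möbius line. A uniform point on a Haar-rotated pencil has law $\mu$.

**Lemma 9.** *If $(k,m,N)$ is not exceptional and $W$ is continuous and gapped, then $h_W\ge1/2$ somewhere on every pencil.*

*Proof.* The leading $k$-planes of $S_W$ form a continuous bundle $E_W$. Since $\lambda_k>\lambda_{k+1}\ge0$, the map $W^\top$ embeds $E_W$ in $\mathbb R^m$. By Theorem 4, $E_W$ is orientable.

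Hence $P:E_W\to\operatorname{im}P$ is singular at some point of each pencil. At that point there are unit vectors $v'\in E_W\cap\ker P$ and $v\in\operatorname{im}P\cap E_W^\perp$. They give

$$h_W\ge v'^\top S_Wv'\ge\lambda_k,\qquad h_W\ge1-v^\top S_Wv\ge1-\lambda_{k+1}.$$

Adding the two inequalities proves the claim. □

### B.2 LOWER BOUNDS

For exceptional triples, $\rho=m-k+1$. The lower bounds of Theorems 1 and 2 are then those of the source paper's Theorems 1 and 2, which hold for all factors with $\|W\|_F\le\sqrt k$ and $\mathrm{Lip}_F(W)\le L$.

Suppose the triple is not exceptional, and let $W\in\mathcal G(L)$. The function $h_W$ is $K$-Lipschitz with $K=1+2\sqrt kL$. Integrate around the point given by Lemma 9 and average over pencils:

$$\mathcal R(W)\ge\frac2\pi\int_0^{1/(2K)}\Big(\frac12-Kt\Big)^2dt=\frac1{12\pi K}.\tag{13}$$

This proves Corollary 3 and the lower bound in Theorem 1.

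For shifts, we adapt the coupling in the source paper's Appendix B.5. Put $a=1/(8K)$ and fix a finite $a$-net of the circle. On each rotated pencil, take the first net point at which $h_W\ge3/8$. This choice is measurable in the rotation. On the arc $B$ of radius $a$ around that point, $h_W\ge1/4$.

Let $\varepsilon\le1$ and $t=\varepsilon^{a_p}/2$. If $t\le a$, then (13) already has the required order. Otherwise let $A$ be the concentric arc of radius $t$. Remove the mass

$$\eta=\frac2\pi\min\{(M-1)a,\ t\}$$

uniformly from $A$, and spread it uniformly over $B$. The new density on the pencil lies in $[0,M]$. No point moves farther than $2t$, which equals $\varepsilon$ when $p=\infty$. For finite $p$, the transport cost is at most $(2t)^{p+1}=\varepsilon^p$.

Averaging over rotations gives an admissible law with risk at least $\eta/16$. Together with (13), this yields, for $L\ge1$,

$$\mathcal D^{(M)}_{p,\varepsilon}(W)\gtrsim L^{-1}+\min\{(M-1)L^{-1},\varepsilon^{a_p}\}=\min\{ML^{-1},\ L^{-1}+\varepsilon^{a_p}\}.$$

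### B.3 UPPER BOUNDS

Take the appropriate factor from Section 3 with $\delta=C/L$. It belongs to $\mathcal P(L)$. Its loss is at most one and vanishes outside $\{\tau<\delta\}$. Hence $\mathcal R(W)\lesssim L^{-\rho}$, and every law $\nu\le M\mu$ has risk $O(ML^{-\rho})$.

Let $(x,x')$ be a coupling from $\mu$ with $\mathsf W_p$ cost at most $\varepsilon>0$, and let $t>0$. A nonzero loss at $x'$ requires $\tau(x)<\delta+t$ or $\operatorname{dist}(x,x')>t$. For finite $p$, Markov's inequality bounds the risk by

$$C(\delta+t)^\rho+\varepsilon^p/t^p .$$

Choosing $t=\varepsilon^{p/(p+\rho)}$ gives $O(L^{-\rho}+\varepsilon^{a_p})$. For $p=\infty$, take $t=\varepsilon$, so that the second event has probability zero. At $\varepsilon=0$ the nominal bound applies.

The same factor satisfies both the capped and the uncapped estimate. Taking their minimum completes the proofs of Theorems 1 and 2. □
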